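# A short proof of total unimodularity for stochastic lot-sizing under cost uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou and Guan (2013) proposed an extended formulation for two-stage stochastic lot-sizing with backlogging, deterministic demands and Wagner-Whitin costs. They proved by a long case analysis that its constraint matrix is totally unimodular. We prove this by one change of variables, which turns every row into a difference of two variables and works on every scenario tree. We also determine what the formulation solves. With Wagner-Whitin costs and zero initial inventory imposed, it is exact for the relaxation in which surplus stock may be returned. A five-node example shows that it is not exact for the original problem. In the two-stage case, the original problem is solved by optimizing over at most $T$ explicit faces of the same polytope, where $T$ is the number of periods. Finally, we derive the projection of the formulation, up to upward closure in the inventory and backlogging variables.

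**Keywords** Lot-sizing · Stochastic programming · Total unimodularity · Extended formulation

## 1 Introduction

In single-item lot-sizing, a producer chooses when to set up and how much to make over $T$ periods, trading setup costs against inventory and backlogging costs. When orders are known in advance but prices are not, the demands depend only on the period, while the costs and decisions are indexed by the nodes of a scenario tree. This paper concerns linear programs with integral solutions for that setting.

For the deterministic problem with backlogging and Wagner-Whitin costs, Pochet and Wolsey (1994) gave an integral extended formulation. The stocking and backlogging indicators used below go back to their work, as does the projection technique of Sect. 3. Conforti et al. (2009) developed extended formulations consisting of difference constraints for a class of mixed-integer sets, including sets that arise in lot-sizing.

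For the stochastic problem, Guan and Miller (2008) obtained polynomial algorithms from a production path property, and Di Summa and Wolsey (2008) gave reformulations based on mixing sets. Zhou and Guan (2010) studied deterministic demands with Wagner-Whitin costs. The formulation considered here is that of Zhou and Guan (2013), hereafter ZG. Other formulations for stochastic lot-sizing appear in Zhao and Guan (2014) and, for a chance-constrained model without backlogging, in Zhang et al. (2019).

The main result of ZG, their Proposition 2, is argued by showing that the constraint matrix is totally unimodular. Their proof, the only one we know of, uses the Ghouila-Houri partition criterion. It splits an arbitrary set of columns by seven rules and then checks eight families of rows, with subcases nested up to five levels deep. They suggest a multi-stage version as future work.

We replace this analysis by a substitution and five identities. The tools are classical: cumulative setup variables are familiar in lot-sizing, and the determinant argument is the standard one for network matrices (see Schrijver 1986, Chap. 19). Our contribution is the observation that one substitution handles all variables and all rows of ZG at once, on any scenario tree. No result of ZG is used.

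One qualification is necessary. ZG also conclude that their linear program solves the original lot-sizing problem. That conclusion is false, as Example 1 shows. We prove their total unimodularity and integrality assertions in full, and replace the exactness assertion by two correct ones.

Section 2 presents the formulation, proves total unimodularity, and states the exactness results, whose proof is in the Appendix. Section 3 treats the projection, and Sect. 4 concludes.

## 2 Mathematical formulation

Let $\mathcal V$ be a scenario tree with root $1$ in period $1$ and all leaves in period $T$. We give the root a dummy parent $0\notin\mathcal V$ in period $0$. The tree is *two-stage* if it begins with a path $1,\dots,p$, where $p<T$, and no node other than $p$ has more than one child. Table 1 collects the notation.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $t(i)$, $a(i)$, $\mathcal C(i)$ | Period, parent and set of children of node $i$ |
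| $i\prec k$, $i\preceq k$ | $i$ is a proper ancestor of $k$; $i\prec k$ or $i=k$ |
| $\eta(i,t)$ | The node $k\preceq i$ with $t(k)=t$ |
| $d_t\ge0$, $D_t$ | Demand in period $t$; $D_t=d_1+\dots+d_t$, with $D_0=0$ |
| $z_i,x_i,s_i,\ell_i$ | Setup, production, inventory and backlog at node $i$ |
| $z(i,k)$, $z(i,k]$ | $\sum_{i\prec j\prec k}z_j$ and $\sum_{i\prec j\preceq k}z_j$ |

Let $\pi_i$ be the probability of node $i$, and let $\beta_i',\alpha_i,h_i',b_i'$ be its setup, production, inventory and backlogging costs. Eliminating production from the expected cost leaves a constant and the coefficients

$$h_i=\pi_i(h_i'+\alpha_i)-\sum_{j\in\mathcal C(i)}\pi_j\alpha_j,\qquad b_i=\pi_i(b_i'-\alpha_i)+\sum_{j\in\mathcal C(i)}\pi_j\alpha_j,\qquad \beta_i=\pi_i\beta_i'.$$

With $s_0=\ell_0=0$, the stochastic uncapacitated lot-sizing problem with backlogging (SULSB) is

$$\min\ \sum_{i\in\mathcal V}(h_is_i+b_i\ell_i+\beta_iz_i)\tag{1}$$

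subject to, for all $i\in\mathcal V$,

$$x_i=d_{t(i)}+s_i-\ell_i-s_{a(i)}+\ell_{a(i)},\quad 0\le x_i\le D_Tz_i,\quad s_i,\ell_i\ge0,\quad z_i\in\{0,1\}.\tag{2}$$

We use $D_T$ as the big-$M$ constant. ZG tighten it to the remaining demand, but that would prevent a late setup from clearing a backlog.

We write SULSB-R for the relaxation obtained by dropping $x_i\ge0$. It allows stock to be returned at the current unit production cost.

**Definition 1** (ZG) The costs are *Wagner-Whitin* if $h_i\ge0$, $b_i\ge0$ and $\beta_i\ge\sum_{j\in\mathcal C(i)}\beta_j$ for every $i\in\mathcal V$.

Let $X_i=D_{t(i)}+s_i-\ell_i$ denote cumulative production, so that $X_0=0$ and $x_i=X_i-X_{a(i)}$. The next statement is a version of the production path property (cf. Guan and Miller 2008). It is needed only to compare the formulation with the lot-sizing problem.

**Proposition 1** *If $h,b\ge0$, then SULSB and SULSB-R each have an optimal solution with*

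$$X_i\in\{D_0,\dots,D_T\},\quad s_i=[X_i-D_{t(i)}]^+,\quad \ell_i=[D_{t(i)}-X_i]^+,\qquad i\in\mathcal V.\tag{3}$$

*Proof* Take a feasible solution and fix $z$. For given $X$, the values of $s$ and $\ell$ in (3) are cheapest. Truncating every $X_i$ to $[0,D_T]$ preserves feasibility and does not raise the cost. Within this interval, all constraints have the form $X_i\le X_j$.

Suppose some $X_i$ share a value outside $\{D_0,\dots,D_T\}$. Move all variables with this value together until they meet some $D_t$ or another $X_j$. The constraints remain satisfied and the cost changes linearly, so one of the two directions does not raise it. Each move reduces the number of distinct values outside $\{D_0,\dots,D_T\}$. We thus reach one of the finitely many solutions of the form (3). □

We now state the formulation. The variables $f_i$ and $g_i$ indicate that the demand at node $i$ is met from stock or is backlogged. The variables $m^i_t$, for $t(i)<t\le T$, and $n^i_t$, for $1\le t\le t(i)$, indicate that $d_t$ is part of the inventory or of the backlog at node $i$. Fix any set $\mathcal R\subseteq\mathcal V$, at whose nodes the inventory constraints are written recursively. The constraints are

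$$f_i+g_i+z_i=1,\qquad i\in\mathcal V,\tag{4}$$

$$g_i+z_i-g_{a(i)}\ge0,\qquad i\in\mathcal V\setminus\{1\},\tag{5}$$

$$m^i_{t(k)}-f_k+z(i,k)\ge0,\qquad i\in\mathcal V\setminus\mathcal R,\ k\succ i,\ \text{ or }\ i\in\mathcal R,\ k\in\mathcal C(i),\tag{6}$$

$$m^i_t-m^j_t+z_j\ge0,\qquad i\in\mathcal R,\ j\in\mathcal C(i),\ t>t(j),\tag{7}$$

$$n^i_{t(k)}-g_k+z(k,i]\ge0,\qquad i,k\in\mathcal V,\ k\preceq i,\tag{8}$$

$$s_i=\sum_{t>t(i)}d_tm^i_t,\qquad \ell_i=\sum_{t\le t(i)}d_tn^i_t,\qquad i\in\mathcal V.\tag{9}$$

Let $Q_H$ be the polytope defined by (4)–(9) and $0\le f,g,z,m,n\le1$.

For a two-stage tree and $\mathcal R=\{1,\dots,p\}$, this is exactly the polytope $Q_H$ of ZG. Constraints (4) and (5) carry the same numbers there. Our (6) is their (10), (11) and (13); our (7) is their (12) and (14); our (8) is their (16); and our (9) is their (15) and (17).

**Proposition 2** *For every scenario tree and every $\mathcal R$, the constraint matrix $A$ of (4)–(8) is totally unimodular. Consequently, $f,g,z,m,n$ are binary at every vertex of $Q_H$.*

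*Proof* Measure each variable from the number of setups made so far. With $Z_0=0$, put

$$Z_i=z(0,i],\quad F_i=Z_{a(i)}-f_i,\quad G_i=Z_i+g_i,\quad M^i_t=Z_i-m^i_t,\quad N^i_t=Z_i+n^i_t.$$

The inverse substitution is

$$z_i=Z_i-Z_{a(i)},\quad f_i=Z_{a(i)}-F_i,\quad g_i=G_i-Z_i,\quad m^i_t=Z_i-M^i_t,\quad n^i_t=N^i_t-Z_i.\tag{10}$$

Both maps have integer coefficients, so the square matrix $B$ of (10) has determinant $\pm1$. Since $z(i,k)=Z_{a(k)}-Z_i$ and $z(k,i]=Z_i-Z_k$, the left-hand sides of (4)–(8) become

$$\begin{aligned}
f_i+g_i+z_i&=G_i-F_i,\\
g_i+z_i-g_{a(i)}&=G_i-G_{a(i)},\\
m^i_{t(k)}-f_k+z(i,k)&=F_k-M^i_{t(k)},\\
m^i_t-m^j_t+z_j&=M^j_t-M^i_t,\\
n^i_{t(k)}-g_k+z(k,i]&=N^i_{t(k)}-G_k.
\end{aligned}$$

Thus every row of $B$ and of $AB$ has at most one $+1$, at most one $-1$, and zeros elsewhere. A square matrix with such rows has determinant $0$ or $\pm1$. Indeed, if some row has at most one nonzero entry, expand along it and use induction; otherwise the columns sum to the zero vector.

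Now let $A'$ be a square submatrix of $A$. Form a square matrix $S$ from the full rows of $A$ that meet $A'$, together with one unit row for each column outside $A'$. Every row of $SB$ is a row of $AB$ or of $B$. Hence

$$|\det A'|=|\det S|=|\det(SB)|\in\{0,1\}.$$

The right-hand sides and bounds are integers, so Cramer's rule shows that the polytope in $(f,g,z,m,n)$ has integral vertices. Equations (9) only append linear functions of these variables. □

It remains to relate $Q_H$ to the lot-sizing problem. Since there is no initial stock, the root cannot be served from inventory. We therefore work on the face

$$Q_0=Q_H\cap\{f_1=0\}.$$

ZG do not list this condition. Even with it, the linear program can have a smaller value than SULSB.

**Example 1** Let $T=3$ and $p=1$, with branches $1\to2\to4$ and $1\to3\to5$. Take $d_t=1$ for all $t$ and the Wagner-Whitin costs

$$\beta=(2,1,1,1,1),\qquad h=(0,0,4,0,0),\qquad b=(4,4,4,4,4).$$

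Set $z_1=z_5=1$, $f_2=f_3=f_4=1$ and $m^1_2=m^1_3=m^2_3=1$, with all other indicators zero. This is a point of $Q_0$ with $s=(2,1,0,0,0)$, $\ell=0$ and cost $3$. It has $x_3=-1$, so one unit of stock disappears at node $3$.

In SULSB, a solution of the form (3) with cost below $4$ would have no backlog and $s_3=0$. Then $z_1=1$, $X_1\le X_3=2$ and $X_4=X_5=3$. Each branch therefore needs a further setup, and the cost is at least $4$, a contradiction. By Proposition 1, the optimal value of SULSB is at least $4$. A smaller big-$M$ or a ban on final backlog would not close this gap.

In the example, the scenarios disagree about how long the stock left at node $p$ lasts. For a two-stage tree and $p\le\tau\le T$, we make them agree by passing to the face

$$Q_\tau=Q_0\cap\{f_k=1\text{ if }p<t(k)\le\tau,\quad f_k=0\text{ if }t(k)=\tau+1\}.$$

To read off a production plan from a vertex, we lower $m$ and $n$ as far as possible. Define

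$$\mu^i_t=\max\{f_k-z(i,k):k\succ i,\ t(k)=t\},\qquad \nu^i_t=g_{\eta(i,t)}-z(\eta(i,t),i].$$

**Lemma 1** *Let $0\le f,g,z\le1$. The componentwise least $(m,n)$ satisfying (6)–(8) and $0\le m,n\le1$ is $([\mu]^+,[\nu]^+)$.*

*Proof* The assertion for $n$ restates (8). For $k\succ i$, apply (7) along the path from $i$ towards $k$ until (6) becomes available. Adding these inequalities gives $m^i_{t(k)}\ge f_k-z(i,k)$, so $m\ge[\mu]^+$. Conversely, $[\mu]^+$ satisfies (6) and the bounds. It satisfies (7) because $\mu^i_t\ge\mu^j_t-z_j$ and $z_j\ge0$ for $j\in\mathcal C(i)$. □

To *reduce* a point of $Q_H$ is to replace $(m,n)$ by these least values and recompute $(s,\ell)$ from (9). If $h,b\ge0$, this does not raise the cost.

**Proposition 3**

(a) *For every scenario tree and all costs with $h,b\ge0$, the minimum of (1) over $Q_0$ equals the optimal value of SULSB-R.*

(b) *For a two-stage tree with Wagner-Whitin costs, the minimum of (1) over $Q_p\cup\dots\cup Q_T$ equals the optimal value of SULSB.*

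*In both cases, reducing an optimal vertex gives an optimal solution $(s,\ell,z)$.*

The proof is in the Appendix. Part (b) can also be written as a single linear program, by the construction of Balas (1998). If $Q_\tau=\{v:A_\tau v\ge c_\tau\}$, the convex hull of the union is described by $v=\sum_\tau v_\tau$, $A_\tau v_\tau\ge\lambda_\tau c_\tau$, $\sum_\tau\lambda_\tau=1$ and $\lambda\ge0$. We do not claim that this larger system is totally unimodular.

## 3 Projection to a lower dimensional space

Lemma 1 also yields the projection result of ZG. Let $Q_M$ be the set of $(f,g,z,s,\ell)$ satisfying (4), (5), $0\le f,g,z\le1$, $s,\ell\ge0$ and, for all $i\in\mathcal V$,

$$s_i\ge\sum_{t=t(i)+1}^{\tau}d_t\big(f_{k_t}-z(i,k_t)\big),\qquad t(i)<\tau\le T,\tag{11}$$

$$\ell_i\ge\sum_{t=\tau}^{t(i)}d_t\big(g_{\eta(i,t)}-z(\eta(i,t),i]\big),\qquad 1\le\tau\le t(i).\tag{12}$$

In (11), each $k_t$ ranges independently over the descendants of $i$ in period $t$.

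ZG state that $Q_M$ is the projection of $Q_H$. Since $Q_H$ is bounded and $Q_M$ is not, one must add the cone $K=\{(0,0,0,s,\ell):s,\ell\ge0\}$.

**Proposition 4** *For every scenario tree, $Q_M=\operatorname{Proj}_{(f,g,z,s,\ell)}Q_H+K$. In particular, $f,g,z$ are binary at every vertex of $Q_M$.*

*Proof* Fix $(f,g,z)$ satisfying (4), (5) and the bounds. By Lemma 1, a point $(f,g,z,s,\ell)$ lies in $\operatorname{Proj}Q_H+K$ exactly when

$$s_i\ge\sum_{t>t(i)}d_t[\mu^i_t]^+,\qquad \ell_i\ge\sum_{t\le t(i)}d_t[\nu^i_t]^+,\qquad i\in\mathcal V.\tag{13}$$

For $k\ne1$, constraints (4) and (5) give $f_k-z_{a(k)}\le f_{a(k)}$ and $g_{a(k)}-z_k\le g_k$. Hence $\mu^i_t$ is nonincreasing in $t$ and $\nu^i_t$ is nondecreasing in $t$. The positive $\mu^i_t$ thus form an initial segment, and the positive $\nu^i_t$ form a final segment. Therefore (13) is equivalent to (11), (12) and $s,\ell\ge0$.

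Every vertex of $\operatorname{Proj}Q_H+K$ is the image of a vertex of $Q_H$, so the last assertion follows from Proposition 2. □

## 4 Conclusion

When its variables are measured from the cumulative number of setups, the formulation of Zhou and Guan becomes a system of difference constraints. This proves total unimodularity on every scenario tree. With $f_1=0$ and $h,b\ge0$, the linear program solves the problem with returns. For two-stage trees with Wagner-Whitin costs, $T-p+1$ of its faces together solve the problem without returns. We have not obtained a comparable correction for multi-stage trees.

## Appendix: Proof of Proposition 3

We first pass between production plans and binary points of $Q_0$, in both directions.

**Claim 1** *Every feasible solution of SULSB-R of the form (3) extends to a point of $Q_0$.*

*Proof of Claim 1* Let $e_i=\min\{t:D_t=X_i\}$. Then $e_0=0$, and $e_j\le e_{a(j)}$ whenever $z_j=0$. Put

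$$m^i_t=\mathbf 1[t\le e_i],\quad n^i_t=\mathbf 1[t>e_i],\quad f_i=(1-z_i)\mathbf 1[t(i)\le e_i],\quad g_i=(1-z_i)\mathbf 1[t(i)>e_i].\tag{14}$$

Then (4), (9) and $f_1=0$ hold. Each of (5)–(8) needs checking only when its negative term is $-1$ and its $z$ terms vanish. In that case:

- In (5), $e_i\le e_{a(i)}<t(a(i))<t(i)$, so $g_i=1$.
- In (6), $f_k=1$ gives $z_k=0$ as well, so $e_i\ge e_k\ge t(k)$ and $m^i_{t(k)}=1$.
- In (7), $e_i\ge e_j\ge t$, so $m^i_t=1$.
- In (8), $e_i\le e_k<t(k)$, so $n^i_{t(k)}=1$. □

**Claim 2** *A reduced point of $Q_0$ with binary $f,g,z$ gives a feasible solution of SULSB-R. If the tree is two-stage and the point lies in $Q_\tau$ for some $p\le\tau\le T$, the solution is feasible for SULSB.*

*Proof of Claim 2* Call a node $j$ *stocked* if $f_j=1$ and *backlogged* if $g_j=1$. By (4) and (5), a backlogged node has no stocked child. So, by Lemma 1, $m^i_t=1$ exactly when a path of stocked nodes leads from a child of $i$ down to period $t$. Likewise, $n^i_t=1$ exactly when all nodes from $\eta(i,t)$ to $i$ are backlogged. Hence

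$$s_i=\max_{j\in\mathcal C(i)}f_j(d_{t(j)}+s_j),\qquad \ell_j=g_j(d_{t(j)}+\ell_{a(j)}),\tag{15}$$

where an empty maximum is $0$. The first equation also holds for $i=0$, because $f_1=0$. It follows that $f_j\ell_{a(j)}=g_js_j=0$.

Put $u_j=d_{t(j)}+s_j+\ell_{a(j)}$, which lies in $[0,D_T]$ by (9). Then

$$(1-z_j)u_j=(f_j+g_j)u_j=f_j(d_{t(j)}+s_j)+\ell_j,$$

and the balance equation in (2) gives

$$x_j=u_j-\ell_j-s_{a(j)}=z_ju_j-\big[s_{a(j)}-f_j(d_{t(j)}+s_j)\big].$$

The bracket is nonnegative by (15), so $x_j\le D_Tz_j$. This proves the first assertion.

The bracket vanishes if $j$ is an only child. On $Q_\tau$ it also vanishes for the children $j$ of $p$, since they all have $f_j(d_{t(j)}+s_j)=D_\tau-D_p$. In that case $x_j=z_ju_j\ge0$ for every $j$. □

The sets $Q_0$ and $Q_\tau$ are faces of $Q_H$, so $f,g,z$ are binary at their vertices by Proposition 2. By Claim 2, in both (a) and (b), reducing an optimal vertex gives a feasible solution of no greater cost. It remains to show that some optimal solution of the lot-sizing problem extends to a point of the stated set. For (a), this is Proposition 1 together with Claim 1.

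For (b), take an optimal solution of SULSB of the form (3). Let $\tau=\max\{p,e_p\}$, with $e_p$ as in Claim 1. Any node $k$ with $p<t(k)\le\tau$ has $X_k\ge X_p=D_\tau$. At all these nodes, reset $X_k=X_p$ and $z_k=0$. On each branch where a setup was cancelled, set $z=1$ at the node in period $\tau+1$, if $\tau<T$.

With $s$ and $\ell$ given by (3), the new solution is feasible, and no inventory or backlog has increased. The setup cost has not increased either, since Definition 1 makes $\beta$ nonnegative and nonincreasing along each branch. So the new solution is optimal.

Extend it by (14). A node with $p<t(k)\le\tau$ has $z_k=0$ and $e_k=\tau$, so $f_k=1$. A node with $t(k)=\tau+1$ has $z_k=1$ or $e_k=e_p\le\tau$, so $f_k=0$. The point therefore lies in $Q_\tau$. □
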